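# AN ENTROPY CRITERION FOR THE RATE IN THE CENTRAL LIMIT THEOREM FOR EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

## Abstract

Pollard's central limit theorem gives an entropy condition under which an empirical process converges to a gaussian process. This paper shows that the same entropy, computed for the symmetric convex hull of the index class, determines the speed of convergence. Let the class be countable and uniformly bounded, and let $0<r<1/2$. The two processes can be coupled with expected uniform error $O(n^{-r})$, uniformly in the sampling distribution, if and only if the hull has entropy $O(\delta^{-2/(1+2r)})$. No logarithmic factor is lost in either direction. The upper bound extends to square integrable envelopes, and gives an explicit error bound tending to zero for every countable class covered by Pollard's theorem.

*Mathematics subject classification*: primary 60 F 17; secondary 60 F 05, 52 A 23.

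*Keywords and phrases*: empirical measure, Donsker class, uniform entropy, gaussian coupling, convex hull, symmetrization.

## Introduction

Let $P_n$ be the empirical measure of independent observations $\xi_1,\dots,\xi_n$ with distribution $P$. Index $X_n=n^{1/2}(P_n-P)$ by a class $\mathcal F$ of functions, and let $X$ be the centred gaussian process with the same covariance. Pollard (1982) proved that, under a separability assumption, $X_n$ converges in distribution to $X$ whenever $\mathcal F$ has a square integrable envelope and a finite uniform entropy integral. His theorem gives no rate.

Rates have since been sought by constructing $X_n$ and $X$ on one probability space. Approximation by finite subclasses was used by Dudley and Philipp (1983), Massart (1986), Berthet and Mason (2006), and Cattaneo, Masini and Underwood (2026). For bounded classes with covering numbers $O(\delta^{-\nu})$, Berthet and Mason obtain an error $n^{-1/(2+5\nu)}$ times a power of $\log n$.

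The dyadic method of Komlós, Major and Tusnády (1975) does better, but needs geometric assumptions on $P$ and $\mathcal F$; see Koltchinskii (1994), Rio (1994), and Cattaneo and Yu (2024). For balls in the $d$-dimensional cube, Rio's bound is within a factor $(\log n)^{1/2}$ of the lower bound of Beck (1985). Sharp rates without logarithms are known for particular families, such as variation balls on the line (Huang and Dudley 2001) and smoothness classes on the cube (*The positivity barrier*, 2026). Giné and Zinn (1991) characterized convergence uniformly in $P$, without a rate.

The Main Theorem below gives a necessary and sufficient condition for each rate $n^{-r}$ with $0<r<1/2$. It applies to an arbitrary countable, uniformly bounded class, and the condition is stated in terms of Pollard's entropy. The error is measured in mean, for each fixed $n$, and necessity refers to the worst $P$. Exponents $r\ge1/2$ are not treated, so the theorem of Komlós, Major and Tusnády is not recovered.

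Symmetrization reduces the problem to one about random signs. The signs are embedded in brownian motion, and the gaussian process is driven by a rotation of the same motion. At each instant the rotation is chosen to slow the growth of a smooth substitute for the uniform error. Most of the work lies in constructing this substitute for a general convex class, and in controlling its hessian at all points simultaneously.

Several ideas are borrowed. Martingale embeddings were used for transport bounds by Eldan, Mikulincer and Zhai (2020). Regularized maxima remove a logarithm in the proof of Spencer's discrepancy theorem by Pesenti and Vladu (2022). The use of exponential tilts follows Klartag (2006), and Lemma 12 adapts the maximal gaussian position of Bobkov (2011). The passage from entropy to small balls goes back to Kuelbs and Li (1993). The lower bound uses only that $P_n$ is a probability measure, an obstruction also studied in *The positivity barrier* (2026). Its combinatorial form parallels a discrepancy bound of Mendelson (2011).

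## 2. The distance from the gaussian limit

Throughout, $\mathcal F$ is a countable class of measurable functions. This is the case to which Pollard's separability assumption reduces his proof.

**1 DEFINITION.** Put
$$W_n(P)=\inf\mathbf E\sup_{f\in\mathcal F}|X_n(f)-X(f)|,$$
the infimum running over all joint distributions for $X_n$ and $X$. More generally, write $W(\cdot,\cdot)$ for the least expected distance between random vectors with two given laws, in a specified seminorm.

To bound $W_n$ it is enough to bound it uniformly over finite subclasses. Indeed, the couplings of two laws on $\mathbb R^{\mathcal F}$ form a weakly compact set, and one may pass to a limit and use monotone convergence.

Write $|x|$ for the euclidean norm, $g$ for a standard gaussian vector, $\varepsilon$ for a vector of independent fair signs, and $\mathcal N(\Sigma)$ for the centred normal law with covariance $\Sigma$. For a symmetric convex compact $T\subset\mathbb R^m$, put $\|z\|_T=\sup_{t\in T}\langle t,z\rangle$. Let $T_I$ be its projection onto the coordinates in $I$, and $N(\delta,T)$ its euclidean covering number.

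For matrices, $M^*$ is the transpose, $\preceq$ is the positive semidefinite order, and $1(M>h)$ is a spectral projection. The Schatten norms are written $\|M\|_r$, so that $r=1,2,\infty$ give the trace, Hilbert–Schmidt and operator norms.

Besides the inequalities of Dudley, Sudakov and Anderson, three standard results will be needed.

**(A)** If $Z_1,\dots,Z_N$ are seminorms with $Z_j(x)\le L|x|$, then
$$\mathbf E\max_j Z_j(\varepsilon)^2\le2\max_j\mathbf EZ_j(\varepsilon)^2+CL^2\log N.$$
This follows from Talagrand's concentration inequality for convex functions (Ledoux 2001, Chapter 4).

**(B)** Call a law $\mu$ *strongly log-concave* if its density has the form $\exp(-|x|^2/2-U(x))$ with $U$ convex, possibly infinite. Orthogonal projections preserve this property. Such a law satisfies $\operatorname{var}_\mu f\le\mu|\nabla f|^2$. Moreover, the squared quadratic transport distance from any $\nu$ to $\mu$ is at most twice the relative entropy of $\nu$ with respect to $\mu$ (Brascamp and Lieb 1976; Ledoux 2001, Chapter 6).

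**(C)** For matrices $M_i$ and $2\le r<\infty$ (Lust-Piquard 1986),
$$\mathbf E\Big\|\sum\varepsilon_iM_i\Big\|_r^r\le C_r\Big[\operatorname{tr}\Big(\sum M_iM_i^*\Big)^{r/2}+\operatorname{tr}\Big(\sum M_i^*M_i\Big)^{r/2}\Big].$$

## 3. The entropy condition

**2 DEFINITION.** Let $F$ be a finite measurable envelope for $\mathcal F$. Let $H_0(\delta)$ be the supremum, over finitely supported probability measures $Q$, of the logarithm of the number of closed $L^2(Q)$ balls of radius $\delta(QF^2)^{1/2}$ needed to cover $\mathcal F$. Let $H(\delta)$ be the same quantity for the symmetric convex hull of $\mathcal F$.

Apart from a factor two in the radius, $H_0$ is Pollard's entropy, with repeated points allowed in his finite sets. He calls $\mathcal F$ *sparse* if $\int_0^1H_0^{1/2}<\infty$. The hull is the natural object for rates, because passing to it does not change $\sup|X_n-X|$.

Fix $0<\gamma<1/2$, and put
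$$\Delta(x)=\int_0^1H(\delta)^{1/2}\min\{1,H(\delta)/x\}^{\gamma}\,d\delta\qquad(x>0).$$
If the hull is sparse, $\Delta(x)$ decreases to zero by dominated convergence. Constants $C,c$ are positive and, unless otherwise stated, depend only on $\gamma$.

**3 MAIN THEOREM.** *Let $\mathcal F$ be countable, with envelope $F\equiv1$.*

(i) *For every $P$ and $n$, $\;W_n(P)\le C\Delta(n)$.*

(ii) *Let $v(\delta)$ be the supremum of the sizes of finite sets $S$ on which the restrictions of the hull include all of $[-\delta,\delta]^S$. For each $0<r<1/2$ the following are equivalent:*

- (a) $\sup_PW_n(P)=O(n^{-r})$ *as* $n\to\infty$;
- (b) $H(\delta)=O(\delta^{-2/(1+2r)})$ *as* $\delta\to0$;
- (c) $v(\delta)=O(\delta^{-2/(1+2r)})$ *as* $\delta\to0$.

The next statement has exactly Pollard's entropy and envelope assumptions. Put $\mathcal J(\sigma)=\int_0^\sigma(1+H_0)^{1/2}$ and
$$\Delta_*(x)=\min\Big\{\Delta(x),\ \inf_{0<\sigma<1/2}\big[e^{H_0(\sigma)}x^{-\gamma}+\mathcal J(\sigma)+\mathcal J(\sigma)^2\sigma^{-2}x^{-1/2}\big]\Big\}.$$
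The second entry covers sparse classes whose hulls are not sparse.

**4 THEOREM.** *Let $\mathcal F$ be countable and sparse, with $PF^2<\infty$. Put $\pi(t)=P\{F>t\}$. For every $n$ and $M>0$,*
$$W_n(P)\le C\int_0^M\pi(t)^{1/2}\Delta_*(n\pi(t))\,dt+C\mathcal J(1)\Big[\frac{M\log(en)}{n^{1/2}}+\big(PF^21\{F>M\}\big)^{1/2}\Big],\tag{1}$$
*the integrand being zero where $\pi(t)=0$. In particular $W_n(P)\to0$.*

*If also $H(\delta)=O(\delta^{-2/(1+2r)})$ with $0<r<1/2$, and $PF^s<\infty$ for some $s>2/(1-2r)$, then $W_n(P)=O(n^{-r})$.*

By Dudley's theorem, $X$ has bounded uniformly continuous paths when $\mathcal F$ is sparse. Thus Theorem 4 contains Pollard's central limit theorem.

**5 EXAMPLES.** In the first two examples, use a countable uniformly dense subclass.

Consider the functions on a compact metric space that are bounded by one and have Lipschitz constant at most one. For $\delta\le1$ they fill $[-\delta,\delta]^S$ exactly when the points of $S$ are $2\delta$-separated. So for $1<s<2$, the rate $n^{1/2-1/s}$ holds uniformly in $P$ if and only if the space has packing numbers $O(\delta^{-s})$.

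Uniformly bounded, uniformly Lipschitz convex functions on $[0,1]^3$ have $H(\delta)=O(\delta^{-3/2})$ (Bronshtein 1976). The rate $n^{-1/6}$ therefore holds for every $P$.

If $e^{H_0(\delta)}=O(\delta^{-\nu})$, then $H(\delta)=O(\delta^{-2\nu/(\nu+2)})$ (van der Vaart and Wellner 1996, Theorem 2.6.9). For bounded classes and $\nu>2$ this gives the rate $n^{-1/\nu}$.

## 4. Symmetrization

Define $p$ and $q$ by
$$1/p=1/2+\gamma,\qquad q=p/(p+2).$$
Then $1<p<2$ and $1/3<q<1/2$. The following finite dimensional statement will be proved in Section 7.

**6 PROPOSITION.** *Let $T\subset\mathbb R^m$ be symmetric, convex and compact, with*
$$\log N(\delta|I|^{1/2},T_I)\le(a/\delta)^p\quad\text{for all }\delta>0\text{ and all nonempty }I.\tag{2}$$
*Let $D$ be a random diagonal matrix whose diagonal splits into two fixed groups, each consisting of independent fair signs. The groups may depend on each other. Then, in the seminorm $\|\cdot\|_T$,*
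$$W(\varepsilon,g)+\mathbf E\,W\big(\mathcal N(\mathrm{Id}+D),\mathcal N(\mathrm{Id})\big)\le Ca\,m^{1-1/p}.$$

**7 LEMMA.** *Proposition 6 implies part* (i) *of the Main Theorem.*

PROOF. Take $\mathcal F$ finite, and give $\mathbb R^{\mathcal F}$ the maximum norm. From independent pairs of observations form the vectors $b_i(f)=2^{-1/2}(f(\xi_i)-f(\xi_i'))$. They have the covariance $\Sigma$ of $X$. Condition on the observations, and let $T$ consist of the vectors $(b_1(f),\dots,b_m(f))$ with $f$ in the hull. Then $\log N(\delta(2|I|)^{1/2},T_I)\le H(\delta)$.

Put $a_m=\int_0^1\min(H,m)^{1/p}$ and $\delta_m=a_mm^{-1/p}$. For $\delta>\delta_m$, monotonicity gives $H(\delta)\le(a_m/\delta)^p<m$. For $\delta\le\delta_m$, cover first at scale $2\delta_m$ and then cover each ball by the usual volume argument. This gives entropy at most $m+m\log(6\delta_m/\delta)\le3(a_m/\delta)^p$. So (2) holds with $a=Ca_m$. Set $\rho_m=a_mm^{-\gamma}$. Summing geometric series under the integral shows that
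$$\sum_{j\ge0}\rho_{2^jn}\le C\Delta(n).$$

Let $\Sigma_m=m^{-1}\sum_{i\le m}b_ib_i^*$. Interchange $b_i$ and $b_{m+i}$ independently with probability one half, for $i\le m$. This preserves the joint law and fixes $\Sigma_{2m}$. It replaces $\Sigma_m$ by $(2m)^{-1}\sum_{i\le2m}(1+D_{ii})b_ib_i^*$, where $D=\operatorname{diag}(\varepsilon,-\varepsilon)$. Hence
$$\mathbf EW(\mathcal N(\Sigma_m),\mathcal N(\Sigma_{2m}))\le C\rho_{2m}.$$
Since $\Sigma_m\to\Sigma$ almost surely, $\mathbf EW(\mathcal N(\Sigma_n),\mathcal N(\Sigma))\le C\Delta(n)$.

The conditional law of $X_n^\circ=n^{-1/2}\sum_{i\le n}\varepsilon_ib_i$ is within $C\rho_n$ of $\mathcal N(\Sigma_n)$. We can therefore couple $X_n^\circ$, with expected error at most $C\Delta(n)$, to a copy of $X$ that is independent of the $2n$ observations.

Let $\varepsilon_i$ select one observation from the $i$th pair. The empirical process of the selected sample is $2^{-1/2}(X_{2n}+X_n^\circ)$. It follows that
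$$W_n\le2^{-1/2}\big(W_{2n}+C\Delta(n)\big).$$
Iterate, using that $\Delta$ decreases and that $W_n$ is bounded for a finite class. ∎

Two tools will produce the couplings in Proposition 6. For positive semidefinite matrices $K,S,S'$, let $\mathcal B_K(S,S')$ be the minimum of $\mathbf E\langle K(Y-Y'),Y-Y'\rangle$ over centred random vectors with covariances $S$ and $S'$. Mixing couplings shows that $\mathcal B_K$ is jointly convex. Gluing gaussian couplings shows that its square root satisfies the triangle inequality. The possible cross covariances are $S^{1/2}O^*S'^{1/2}$ with $\|O\|_\infty\le1$, and the cost is affine in $O$. Thus
$$\mathcal B_K(S,S')=\min_{O\text{ orthogonal}}\|K^{1/2}(S^{1/2}-S'^{1/2}O)\|_2^2.\tag{3}$$

**8 LEMMA.** *Let $\phi$ be convex, with bounded continuous hessian, and let $B$ be brownian motion. On $[0,t_0]$, let $\Theta_t$ be a bounded, progressively measurable, positive semidefinite matrix process, continuous in probability. Let $c_t\ge0$ be continuous and nonrandom. For each $\delta>0$ there is a $Y$ with law $\mathcal N(\int_0^{t_0}c_t\,dt\cdot\mathrm{Id})$ such that*
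$$\mathbf E\phi\Big(\int_0^{t_0}\Theta_t\,dB_t-Y\Big)\le\phi(0)+\frac12\int_0^{t_0}\mathbf E\sup_z\mathcal B_{\nabla^2\phi(z)}(\Theta_t^2,c_t\mathrm{Id})\,dt+\delta.$$

PROOF. Take a grid $(s_i)$. On $[s_i,s_{i+1})$ put $dY_t=c_t^{1/2}O_i\,dB_t$ and $dZ_t=\Theta_t\,dB_t-dY_t$, starting from zero. Choose the orthogonal matrix $O_i$ measurably at time $s_i$, so as nearly to attain (3) for $K=\nabla^2\phi(Z_{s_i})$, $S=\Theta_{s_i}^2$ and $S'=c_{s_i}\mathrm{Id}$. Lévy's characterization shows that $Y_{t_0}$ has the required law. Itô's formula gives
$$\mathbf E\phi(Z_{t_0})=\phi(0)+\frac12\sum_i\int_{s_i}^{s_{i+1}}\mathbf E\|\nabla^2\phi(Z_t)^{1/2}(\Theta_t-c_t^{1/2}O_i)\|_2^2\,dt.$$
Uniformly over grids, $\mathbf E|Z_t|^2$ is bounded and $\mathbf E|Z_t-Z_{s_i}|^2=O(t-s_i)$. By the boundedness and continuity assumptions, replacing $t$ by $s_i$ in the integrand has vanishing cost as the mesh shrinks. What remains is bounded, up to an arbitrarily small error, by a Riemann sum for the stated integral, whose integrand is continuous. ∎

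For a symmetric matrix $D$, define the seminorm
$$\mathcal Q_K(D)=\Big(\int_0^\infty\|1(K>\lambda)\,D\,1(K>\lambda)\|_2^2\,d\lambda\Big)^{1/2}.$$

**9 LEMMA.** *If $\|D\|_\infty\le1$, then $\mathcal B_K(\mathrm{Id}+D,\mathrm{Id})\le2\mathcal Q_K(D)^2$.*

PROOF. Diagonalize $K$, with decreasing eigenvalues $\lambda_i$. In this basis write $D=L+L^*$ with $L$ lower triangular. Then
$$\operatorname{tr}L^*KL\le\tfrac12\sum_{i,j}\min(\lambda_i,\lambda_j)D_{ij}^2=\tfrac12\mathcal Q_K(D)^2.$$
The vector $g+Lg$ has covariance $\mathrm{Id}+D+LL^*$. This covariance is within cost $\operatorname{tr}L^*KL$ of $\mathrm{Id}$. It is also within that cost of $\mathrm{Id}+D$, by addition of an independent copy of $Lg$. Apply the triangle inequality. ∎

## 5. A smooth substitute for the supremum

For a symmetric convex compact set $V$ and $\beta>0$, put
$$b_V(\beta)=-\log\mathbf Ee^{-\beta\|g\|_V},\qquad\omega_V(\beta)=\mathbf E\sup_{y\in\beta V}\big(\langle g,y\rangle-|y|^2/2\big).$$

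**10 LEMMA.** *We have $b_V(\beta)\le\sum_{j\ge1}\omega_V(2^{-j/2}\beta)$. If $\log N(\delta,V)\le(a/\delta)^p$ for all $\delta$, then $b_V(\beta)\le C(a\beta)^{2q}$.*

PROOF. Write $g=2^{-1/2}(g_1+g_2)$ with independent standard gaussian summands, and put $\beta'=2^{-1/2}\beta$. For even nonnegative $f$, the gaussian shift formula gives $\mathbf Ef(g+z)\ge e^{-|z|^2/2}\mathbf Ef(g)$. So for every $z$,
$$\mathbf E_{g_2}e^{-\beta'\|g_1+g_2\|_V}\ge\exp\big(-\beta'\|g_1-z\|_V-|z|^2/2-b_V(\beta')\big).$$
By convex duality, $\mathbf E\inf_z(\beta'\|g_1-z\|_V+|z|^2/2)=\omega_V(\beta')$. Jensen's inequality gives $b_V(\beta)\le\omega_V(\beta')+b_V(\beta')$. Iterate, noting that $b_V(0+)=0$.

For the second assertion put $\delta=(a\beta)^q$ and $Z=\sup\{\langle g,y\rangle:y\in\beta V,\ |y|\le\delta\}$. Dudley's bound gives $(\mathbf EZ^2)^{1/2}\le C(a\beta)^{p/2}\delta^{1-p/2}=C\delta^2$. By convexity, $\langle g,y\rangle\le Z\max(1,|y|/\delta)$ on $\beta V$. Hence $\omega_V(\beta)\le\mathbf E(Z+Z^2/(2\delta^2))\le C\delta^2$. Sum the geometric series. ∎

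**11 LEMMA.** *Let $V$ have nonempty interior, and let $\Psi\ge0$ be convex and $C^2$ on $V$. There is a $C^2$ function $\Phi$ with positive definite hessian such that*
$$\Phi(0)\le0,\qquad\Phi(z)\ge\sup_{w\in V/2}\big(\langle z,w\rangle-\Psi(w)\big)-1,$$
*and such that for each $z$ some $w\in V$ satisfies $(\nabla^2\Phi(z))^{-1}\succeq\nabla^2\Psi(w)$.*

PROOF. The function $w\mapsto\int\exp(\langle w,x\rangle-\|x\|_V)\,dx$ is smooth in the interior of $V$, has positive definite hessian, and tends to infinity at the boundary. Add to $\Psi$ a positive multiple of it that is at most one on $V/2$. Let $\Phi$ be the Legendre transform of the sum. ∎

For the rest of this section and the next, let $T$ satisfy (2). Rescale so that $am^{1-1/p}=1$. Add a sufficiently small euclidean ball to $T$, so that it has nonempty interior; this changes (2) only by a constant factor. Lemma 10 now gives
$$b_{T_I}(\beta)\le Cm\,(\beta^2|I|/m^3)^q\quad\text{for all }I\text{ and }\beta.\tag{4}$$
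Put $\ell(k)=\log(e+m/k)$ for real $k>0$. The first task is to choose a better euclidean structure.

**12 LEMMA.** *There are a constant $\kappa=\kappa(\gamma)\in(0,1]$, a positive definite matrix $S$, and a set $J_0$ of at least $m/2$ coordinates, such that*
$$(S^{-1-\kappa})_{ii}\le C\quad(i\in J_0),\tag{5}$$
*and such that $V=S^{1/2}T$ satisfies, for all $k>0$,*
$$b_V(k)\le Ck\ell(k),\qquad\log N(k^{-1/2},V)\le Ck\ell(k)^2.\tag{6}$$

PROOF. *Construction of $S$.* Let $k$ run through $1,2,4,\ldots\le m$. By (4), $b_T(\beta)\le k$ for $\beta=cm(k/m)^{1/(2q)}$. Hence $\mathbf P\{\beta\|g\|_T\le3k\}\ge e^{-k}-e^{-3k}\ge e^{-2k}$. In other words, the convex body
$$B_k=\{x:\|x\|_T\le C(k/m)^{-\gamma}\}$$
has gaussian measure at least $e^{-2k}$.

Over matrices $\Xi\succeq\mathrm{Id}$, maximize
$$\log\mathcal N(\Xi^{-1})(B_k)-\tfrac14\log\det\Xi.$$
The function tends to $-\infty$ as $\Xi$ grows, so a maximizer $\Xi_k$ exists. Comparison with $\mathrm{Id}$ gives $\log\det\Xi_k\le8k$. Let $\eta_k$ have law $\mathcal N(\Xi_k^{-1})$ conditioned on $B_k$. The derivative at $\Xi_k$ in a direction $M\succeq0$ is $\frac14\operatorname{tr}\Xi_k^{-1}M-\frac12\mathbf E\langle M\eta_k,\eta_k\rangle$, and cannot be positive. Thus $\operatorname{cov}\eta_k\succeq\frac12\Xi_k^{-1}$.

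Fix $\gamma<\gamma'<1/2$ and $\kappa\in(0,1]$ with $2\gamma'(1+\kappa)<1$. Take the $\eta_k$ independent, and set
$$S=\sum_k(k/m)^{2\gamma'}\Xi_k^{-1},\qquad\zeta=S^{-1/2}\sum_k(k/m)^{\gamma'}\eta_k.$$
The $j$th largest eigenvalue of $\Xi_k$ is at most $e^{8k/j}$. Choosing $k\in(j/2,j]$ shows that the $j$th smallest eigenvalue of $S$ is at least $c(j/m)^{2\gamma'}$. So $\operatorname{tr}S^{-1-\kappa}\le Cm$, and (5) follows from Markov's inequality.

The vector $\zeta$ is symmetric, with $\operatorname{cov}\zeta\succeq\frac12\mathrm{Id}$ and $\|\zeta\|_V\le C\sum(k/m)^{\gamma'-\gamma}\le C$. It is the image of the strongly log-concave vector $(\Xi_k^{1/2}\eta_k)_k$ under a matrix with orthonormal rows. By (B) it is strongly log-concave.

*Proof of (6).* Put $\Lambda(y)=\log\mathbf Ee^{\langle y,\zeta\rangle}$. For $y\in jV$, with $j>0$ real, we have $0\le\Lambda(y)\le Cj$. The law of $\zeta$ tilted by $y$ has relative entropy at most $Cj$ and covariance $\nabla^2\Lambda(y)$. If that covariance is at most $1/8$ on a subspace of dimension $d$, the quadratic transport distance between the two laws is at least $(d/2)^{1/2}-(d/8)^{1/2}$. So (B) gives $d\le Cj$.

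Now fix any $k>0$, and apply Lemma 11 to
$$\Psi(w)=k|w|^2/2+\sum_{j=k,2k,4k,\ldots\le m}j^{-1}\Lambda(jw).$$
The resulting hessian $\nabla^2\Phi$ has no eigenvalue above $1/k$. For $h\le1/k$ it has at most $C/h$ eigenvalues above $h$. To see this, use the term with $j\in[8/h,16/h)$; if that term is absent, then $m\le16/h$. Therefore
$$\operatorname{tr}\nabla^2\Phi\le\int_0^{1/k}\min(m,C/h)\,dh\le C\ell(k),$$
and Itô's formula gives $\mathbf E\Phi(g)\le C\ell(k)$. The sum in $\Psi$ is at most $C\ell(k)$ on $V$. The lower bound in Lemma 11 thus yields $\omega_V(k/2)\le Ck\ell(k)$. Lemma 10 gives the first part of (6).

Put $\delta=k^{-1/2}$ and $V_\delta=\{w\in V:|w|\le\delta\}$. Then $\mathbf E\|g\|_{V_\delta}\le\omega_V(k)/k+1/2\le C\ell(k)$. Sudakov's inequality gives $\log N(\delta/4,V_\delta)\le Ck\ell(k)^2$. A subset of $V$ of diameter at most $2\delta$ lies in a translate of $2V_\delta$. It therefore splits into at most $\exp(Ck\ell(k)^2)$ pieces of diameter at most $\delta$. Apply this at the scales $2^j\delta$, $j\ge0$, and sum the logarithms to get the second part. ∎

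For $k>0$ and $w\in V$, let $\Gamma_k(w)$ be the covariance matrix of the law with density proportional to
$$\exp\big(k\langle w,x\rangle-k\|x\|_V-|x|^2/2\big).$$

**13 LEMMA.** *We have $0\prec\Gamma_k(w)\preceq\mathrm{Id}$, and*
$$\|\Gamma_k(w)-\Gamma_k(w')\|_2\le2k|w-w'|.\tag{7}$$
*For every orthogonal projection $R$,*
$$\|R(\mathrm{Id}-\Gamma_k(w))R\|_2^2\le-4\log\mathbf Ee^{-2k\|Rg\|_V}.\tag{8}$$
*In particular, $\|\mathrm{Id}-\Gamma_k(w)\|_2^2\le Ck\ell(k)$.*

PROOF. The laws are strongly log-concave, so (B) gives the first claim. Let $\bar x$ be the centred random vector and $M$ a symmetric matrix. The derivative of $\operatorname{tr}M\Gamma_k(w)$ in a unit direction $e$ is $k\operatorname{cov}(\langle e,\bar x\rangle,\langle M\bar x,\bar x\rangle)$. By (B) its modulus is at most $k(4\mathbf E|M\bar x|^2)^{1/2}\le2k\|M\|_2$. This proves (7).

For (8), condition on the component of $x$ orthogonal to the range of $R$. Let $x_0$ be the conditional mode. By the first order condition at $x_0$, the displacement $z$ from the mode has density proportional to $\exp(-|z|^2/2-U(z))$, where
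$$U(z)=k\big(\|x_0+z\|_V-\|x_0\|_V-\langle w_0,z\rangle\big)$$
and $w_0\in V$ is a subgradient of the norm at $x_0$. Thus $0\le U(z)\le2k\|z\|_V$.

The relative entropy of $z$ with respect to $Rg$ is therefore at most $b=-\log\mathbf Ee^{-2k\|Rg\|_V}$. Let $c_i\le1$ be the eigenvalues of its covariance on the range of $R$. Since normal laws maximize entropy for a given covariance,
$$b\ge\tfrac12\sum(c_i-1-\log c_i)\ge\tfrac14\sum(1-c_i)^2.$$
The unconditional covariance dominates the average conditional covariance, and is at most $\mathrm{Id}$. The Hilbert–Schmidt norm is convex, and is monotone on positive semidefinite matrices. This gives (8). Take $R=\mathrm{Id}$ and use (6) for the last claim. ∎

Introduce a parameter $0<\alpha<1/4$. Constants may depend on it until it is fixed, as a function of $\gamma$, in Section 6.

**14 LEMMA.** *There is a $C^2$ function $\Phi$, with $\Phi(0)\le0$ and $\Phi(z)\ge\frac12\|z\|_V-C$, whose hessian $K=K(z)$ is positive definite and bounded. With $E_h=1(K>h)$, it has these properties.*

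(i) *For each $0<x\le m$ there is a $k\in[x,2x(m/x)^\alpha]$ such that, for every $z$, $K^{-1}\succeq x\Gamma_k(w)$ for some $w\in V$.*

(ii) *For $h\ge1/m$, $\operatorname{rank}E_h\le Ch^{-1}(mh)^{2\alpha}$.*

(iii) *For $h\ge1/m$ and $0<\eta\le1$ there is a finite family $\mathcal R$ of orthogonal projections such that, for every $z$, some $R\in\mathcal R$ satisfies*
$$\|(\mathrm{Id}-R)E_h\|_2^2\le C\eta^2/h.$$
*The ranks of its members, and $\log|\mathcal R|$, are at most $C\eta^{-6}h^{-1}(mh)^{7\alpha}$.*

PROOF. Put $\Lambda_k(w)=\log\mathbf Ee^{k\langle w,g\rangle-k\|g\|_V}+b_V(k)$. On $V$ it lies between $0$ and $b_V(k)$, and its hessian is $k^2\Gamma_k(w)$. Apply Lemma 11 to
$$\Psi=\sum_{k=m,m/2,m/4,\ldots}(k/m)^\alpha k^{-1}\Lambda_k.$$
The series converges in $C^2$, and $\Psi\le C$ on $V$ by (6). For (i), take the smallest $k$ in the sum for which $k(k/m)^\alpha\ge x$.

Property (i) implies
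$$E_h\Gamma_k(w)E_h\preceq(xh)^{-1}E_h.\tag{9}$$
Take $x=2/h$; if this exceeds $m$, then (ii) is trivial. Otherwise (9) gives $\operatorname{rank}E_h\le4\|\mathrm{Id}-\Gamma_k(w)\|_2^2\le Ck\ell(k)$, which proves (ii). For large $h$ the bound is less than one, so $K$ is bounded.

For (iii), put $v=mh$ and $x=v^{2\alpha}\eta^{-2}/h$. If $x>m$, take $\mathcal R=\{\mathrm{Id}\}$. Otherwise take $k$ from (i). Since $\Gamma_k^2\preceq\Gamma_k$, (9) and (ii) give $\|\Gamma_k(w)E_h\|_2^2\le C\eta^2/h$.

Choose a net in $V$ of radius $\delta=\eta k^{-1}h^{-1/2}$. We have $1/h\le\delta^{-2}\le4v^{6\alpha}\eta^{-6}/h$, so (6) gives the required bound on its size. To each net point $w'$ assign $R=1(\Gamma_k(w')<1/2)$, which has rank at most $Ck\ell(k)$. If $|w-w'|\le\delta$, then (7) gives
$$\|(\mathrm{Id}-R)E_h\|_2\le2\|\Gamma_k(w')E_h\|_2\le C\eta h^{-1/2}.\qquad∎$$

## 6. Random signs on the eigenspaces

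In Lemma 8 the current error depends on the random signs. We therefore need an estimate that is uniform in $z$.

For $J\subset J_0$, let $A=A_J$ consist of the columns of $S^{-1/2}$ indexed by $J$. Then $\|Ay\|_V=\|y\|_{T_J}$. The matrix $G=A^*A$ is a principal submatrix of $S^{-1}$. By operator convexity of $x^{1+\kappa}$ and (5),
$$(G^{1+\kappa})_{ii}\le C,\qquad\text{and hence}\qquad G_{ii}\le C.\tag{10}$$

**15 LEMMA.** *If $\alpha=\alpha(\gamma)$ is small enough, then for every $J\subset J_0$, with $D=\operatorname{diag}(\varepsilon_i:i\in J)$,*
$$\mathbf E\sup_z\mathcal Q_{A^*K(z)A}(D)^2\le C(|J|/m)^c.$$

PROOF. For $t>0$ put $d=m/t$ and $\Pi_0=1(A^*KA>1/d)$. We shall prove that
$$\mathbf E\sup_z\|\Pi_0D\Pi_0\|_2^2\le Cd\,t^{-c}.\tag{11}$$
The left side is also at most $|J|$. The expectation in the lemma is then at most $\int_0^\infty\min(|J|/m,Ct^{-1-c})\,dt$, which gives the result.

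Inequality (11) is trivial for $t<1$. Fix $t\ge1$, and put
$$u=t^{(3q-1)/1500},\qquad\tau=u^{-116}.$$
Note that $1\le u^{3000}\le t$. Write $x\lessapprox y$ to mean $x\le Ct^{C_0\alpha}y$ for an *absolute* constant $C_0$.

*Step 1: removal of the largest eigenvalues.* Put $\bar h=t^2/m$ and $\bar K=K(\mathrm{Id}-E_{\bar h})$. By Lemma 14(ii),
$$\operatorname{rank}E_{\bar h}\lessapprox d/t,\qquad\bar K\preceq\int_0^{\bar h}E_h\,dh,\qquad\operatorname{tr}\bar K\lessapprox1.$$
Since $\Pi_0\preceq dA^*KA$, we can write $\Pi_0=d^{1/2}A^*K^{1/2}O_0$ with $\|O_0\|_\infty\le1$. Let $\Pi=\Pi(z)$ project onto the vectors in the range of $\Pi_0$ that are annihilated by $E_{\bar h}O_0$. Then
$$\Pi=d^{1/2}A^*\bar K^{1/2}O,\qquad\|O\|_\infty\le1,\tag{12}$$
and $\|\Pi_0D\Pi_0\|_2^2\le\|\Pi D\Pi\|_2^2+2\operatorname{rank}E_{\bar h}$. It suffices to show
$$\mathbf E\sup_z\|\Pi D\Pi\|_2^2\lessapprox d\,u^{-\kappa/7},\tag{13}$$
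because a small enough $\alpha$ then gives (11).

*Step 2: the large eigenvalues of $G$.* Put $U=1(G\le u)$. We claim that
$$\mathbf E\sup_z\|\Pi(D-UDU)\Pi\|_2^2\lessapprox d\,u^{-\kappa/7}.\tag{14}$$
By Jensen's inequality, the same bound then holds when any fixed set of signs is replaced by zeros.

For $j\ge0$ put $U_j=1(G\le2^ju)$ and $U_j'=U_{j+1}-U_j$. Then $D-UDU=L+L^*$, where $L=\sum_j(U_j+U_j'/2)DU_j'$. By (12),
$$\|\Pi(D-UDU)\Pi\|_2^2\le4d\|\bar K^{1/2}AL\|_2^2\le4d\int_0^{\bar h}\|E_hAL\|_2^2\,dh.\tag{15}$$
Write $AL=\sum_jB_jDU_j'$ with $B_j=A(U_j+U_j'/2)$. From (10),
$$\|B_j\|_\infty^2\le2^{j+1}u,\qquad(B_j^*B_j)_{ii}\le C,\qquad(U_j')_{ii}\le C(2^ju)^{-1-\kappa}.$$

For a fixed projection $R$ and any vector $x$, these bounds give
$$\mathbf E\|RB_jDU_j'\|_2^2\le C(2^ju)^{-\kappa}\operatorname{rank}R,\qquad\|B_j\operatorname{diag}(x)U_j'\|_2^2\le C(2^ju)^{-\kappa}|x|^2.$$
Sum the square roots over $j$ and apply (A). For $1/m\le h\le\bar h$ and the family $\mathcal R$ of Lemma 14(iii), we get
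$$\mathbf E\max_{R\in\mathcal R}\|RAL\|_2^2\lessapprox u^{-\kappa}\eta^{-6}/h.$$
Likewise $\mathbf E\|AL\|_2^2\le Cmu^{-\kappa}$, which handles $h<1/m$ in (15).

Next apply (C) to $B_jDU_j'$, with $r=2/\alpha$. Both variance matrices have operator norm at most $C$ and trace at most $Cm2^{-j}$. Summing over $j$ gives $\mathbf E\|AL\|_r^2\le Cm^\alpha$. Let $R$ be the projection assigned to $z$. The matrix $E_h(\mathrm{Id}-R)$ is a contraction, so Hölder's inequality gives
$$\|E_h(\mathrm{Id}-R)AL\|_2^2\le(C\eta^2/h)^{1-\alpha}\|AL\|_r^2.$$
Consequently $\mathbf E\sup_z\|E_hAL\|_2^2\lessapprox(u^{-\kappa}\eta^{-6}+\eta)/h$. Choose $\eta=u^{-\kappa/7}$ and integrate in (15). This proves (14).

*Step 3: approximation of $U\Pi$.* From now on use the family $\mathcal R$ for $h=u^{-9}/d$ and $\eta=u^{-8}$. Its ranks and log-cardinality are $\lessapprox du^{57}$. Assign to each $z$ one suitable $R\in\mathcal R$. Let $\tilde R$ project onto the range of $UA^*R$, and put $Y=(\mathrm{Id}-\tilde R)U\Pi$. By (12),
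$$Y=d^{1/2}(\mathrm{Id}-\tilde R)UA^*(\mathrm{Id}-R)\big[(\mathrm{Id}-E_h)+E_h\big]\bar K^{1/2}O=Y_1+Y_2.$$
Because $\|UA^*\|_\infty^2\le u$,
$$\|Y_1\|_\infty\le(duh)^{1/2}=u^{-4},\qquad\|Y_2\|_1\lessapprox(du)^{1/2}\eta h^{-1/2}=du^{-3},\qquad\|U\Pi\|_2^2\lessapprox du.$$
Both $Y$ and $U\Pi$ are contractions. Hence $\|U\Pi\|_4^4\lessapprox du$, and
$$\|Y\|_4^4=\operatorname{tr}\big[(Y_1+Y_2)Y^*YY^*\big]\le\|Y_1\|_\infty\|Y\|_2^2+\|Y_2\|_1\lessapprox du^{-3}.$$
For every diagonal contraction $D'$ it follows that
$$\|\Pi UD'U\Pi\|_2^2\le\big(\|\tilde RD'\tilde R\|_2+2\|Y\|_4\|U\Pi\|_4\big)^2\lessapprox\|\tilde RD'\tilde R\|_2^2+d/u.\tag{16}$$

*Step 4: the large diagonal entries of $\Pi$.* Put $I=I(z)=\{i:\Pi_{ii}>\tau\}$, and write $1_I$ for the coordinate projection. We claim that, for every $z$,
$$\|1_I\Pi\|_2^2\lessapprox d/u.\tag{17}$$
Assume $I$ is nonempty. By (10) and (12),
$$\tau|I|\le\|1_I\Pi\|_2^2\le\|1_I\Pi\|_1\lessapprox(d|I|)^{1/2},$$
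so $|I|\lessapprox d\tau^{-2}=du^{232}$.

Put $s=\tau/u=u^{-117}$. Let $R_-,R_0,R_+$ be the spectral projections of $A_IA_I^*$ for $[0,s^2)$, $[s^2,s^{-2}]$ and $(s^{-2},\infty)$. If a contraction is written as $M_1+M_2$, its squared Hilbert–Schmidt norm is at most $\operatorname{rank}M_1+\|M_2\|_1$, as one sees by projecting off the range of $M_1$. Thus
$$\|1_I\Pi\|_2^2\le\operatorname{rank}R_++d^{1/2}\|A_I^*R_-\bar K^{1/2}\|_1+d^{1/2}\|A_I^*R_0\bar K^{1/2}\|_1.$$
Here $\operatorname{rank}R_+\le Cs^2|I|\lessapprox d/u^2$, and $\|A_I^*R_-\bar K^{1/2}\|_1\lessapprox s|I|^{1/2}\lessapprox d^{1/2}/u$.

For the last term, apply Lemma 14(i) with $x=du^{466}\le m$. It gives $k\lessapprox x$ and a matrix $\Gamma=\Gamma_k(w)$ with $\Gamma\bar K\Gamma\preceq\Gamma/x\preceq\mathrm{Id}/x$. Inserting $\Gamma+(\mathrm{Id}-\Gamma)$, we find
$$\|A_I^*R_0\bar K^{1/2}\|_1\lessapprox|I|x^{-1/2}+s^{-1}\|R_0(\mathrm{Id}-\Gamma)\|_2.\tag{18}$$
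The first summand is $\lessapprox d^{1/2}/u$.

Since $s^2R_0\preceq A_IA_I^*$, Anderson's inequality, (8) and (4) give
$$\|R_0(\mathrm{Id}-\Gamma)R_0\|_2^2\le4b_{T_I}(2k/s)\lessapprox m(u^{1398}t^{-3})^q\le du^{699}t^{1-3q}.$$
This is where $q>1/3$ yields a gain. Also
$$\|R_0(\mathrm{Id}-\Gamma)\|_2^2\le\operatorname{tr}R_0(\mathrm{Id}-\Gamma)R_0\le|I|^{1/2}\|R_0(\mathrm{Id}-\Gamma)R_0\|_2.$$
The second summand of (18) is therefore $\lessapprox d^{1/2}u^{350}t^{-(3q-1)/4}=d^{1/2}u^{-25}$. This proves (17).

*Step 5: the union bound.* For $R\in\mathcal R$, define
$$Z_R(x)=\sup\|\Pi\operatorname{diag}(x)1_{J\setminus I}\Pi\|_2,$$
the supremum running over the $z$ assigned to $R$. This is a seminorm with $Z_R(x)\le\tau^{1/2}|x|$. By (A) and (17),
$$\mathbf E\sup_z\|\Pi D\Pi\|_2^2\lessapprox d/u+\max_R\mathbf EZ_R(\varepsilon)^2.$$

Fix $R$. The set $I_R=\{i:\tilde R_{ii}>\tau^{1/2}\}$ has at most $\tau^{-1/2}\operatorname{rank}R$ elements. Let $\varepsilon'$ be $\varepsilon$ with these coordinates replaced by zeros, and put $D'=\operatorname{diag}(\varepsilon')$. Then
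$$Z_R(\varepsilon-\varepsilon')^2\le\tau|I_R|\le\tau^{1/2}\operatorname{rank}R\lessapprox d/u,$$
$$\mathbf E\|\tilde RD'\tilde R\|_2^2=\sum_{i\notin I_R}\tilde R_{ii}^2\le\tau^{1/2}\operatorname{rank}R\lessapprox d/u.$$
To bound $Z_R(\varepsilon')$, restore the coordinates in $I$ by (17). Then split $D'=(D'-UD'U)+UD'U$, and apply (14) and (16). We obtain $\mathbf EZ_R(\varepsilon)^2\lessapprox du^{-\kappa/7}$, which proves (13). ∎

## 7. Proof of the main theorem

PROOF OF PROPOSITION 6. Normalize $T$ as in Section 5, and consider first the coordinates in $J_0$. The function $\phi(y)=\Phi(A_{J_0}y)$ satisfies $\phi(0)\le0$ and $\|y\|_{T_{J_0}}\le2\phi(y)+C$. Its hessian is $A_{J_0}^*KA_{J_0}$.

For the gaussian comparison, condition on $D$. Use Lemma 8 on $[0,1]$ with $\Theta_t=(\mathrm{Id}+D)^{1/2}$ and $c_t=1$. By Lemma 9, the expected distance is at most
$$C+2\mathbf E\sup_y\mathcal Q_{\nabla^2\phi(y)}(D)^2.$$
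The supremum of the $\mathcal Q$'s is a seminorm in $D$. Split $D$ into its two groups, and use Jensen's inequality to complete each group to a full set of independent signs. Lemma 15 then bounds the expression by $C$.

For the signs, stop independent brownian motions at their exit times $\tau_i$ from $(-1,1)$. Put $\Theta_t=\operatorname{diag}(1\{t<\tau_i\})$ and $c_t=\mathbf P\{\tau_i>t\}$. Then $\int_0^\infty\Theta_t\,dB_t$ has the law of $\varepsilon$. Also $\int_0^\infty c_t\,dt=1$, and $c_t$ decreases exponentially.

Let $\Theta_t'$ be an independent copy of $\Theta_t$. By convexity,
$$\mathbf E\sup_y\mathcal B_{\nabla^2\phi(y)}(\Theta_t^2,c_t\mathrm{Id})\le\mathbf E\sup_y\mathcal B_{\nabla^2\phi(y)}(\Theta_t,\Theta_t').$$
Coordinates on which the two matrices agree can be coupled identically. Given the set $J$ on which they disagree, their restrictions to $J$ are $(\mathrm{Id}\pm D_J)/2$, where $D_J$ consists of independent fair signs. Lemmas 9 and 15 bound the right side by $C\mathbf E(|J|/m)^c\le Cc_t^{\,c}$, where we may take $c\le1$. This is integrable. Apply Lemma 8 and let $t_0\to\infty$ to get $W(\varepsilon,g)\le C$ on $J_0$.

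Undoing the normalization, both comparisons on $J_0$ cost at most $Cam^{1-1/p}$. At most $m/2$ coordinates remain, and the projection of the original $T$ onto them satisfies (2) with the same $a$. Repeat the argument on them. All the laws being compared are product laws, so the costs add. The total is at most $Ca\sum_{j\ge0}(2^{-j}m)^{1-1/p}\le Cam^{1-1/p}$. ∎

By Lemma 7, part (i) of the Main Theorem is now proved.

PROOF OF PART (ii). Put $p_0=2/(1+2r)$.

Suppose (b) holds, so that $H(\delta)\le(a/\delta)^{p_0}$ for some $a$ and all $\delta$. Choose $\gamma\in(r,1/2)$. A change of variable gives, for every $x>0$,
$$\Delta(x)\le ax^{-r}\int_0^\infty y^{-p_0/2}\min(1,y^{-p_0})^\gamma\,dy.\tag{19}$$
The integral is finite, so (a) follows from part (i).

Suppose (a) holds. Let the hull fill $[-\delta,\delta]^S$, where $|S|=v$, and let $P$ be uniform on $S$. For each sign vector $\sigma$ choose $f_\sigma$ in the hull with values $\delta\sigma$ on $S$. Then
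$$\max_\sigma X_n(f_\sigma)\le2\delta n^{1/2},\qquad\mathbf E\max_\sigma X(f_\sigma)=\delta\big(2(v-1)/\pi\big)^{1/2}.$$
For $v\ge100$ and $n=\lfloor v/100\rfloor$, it follows that $W_n(P)\ge\delta v^{1/2}/2$. Thus $\delta=O(v^{-1/2-r})$ for large $v$, which is (c).

For the remaining implication we use a theorem of Rudelson and Vershynin (2006, Section 5). Say that a class *$\delta$-shatters* $S$ if there is a function $h$ on $S$ such that, for every $S'\subset S$, some member of the class is at least $h+\delta$ on $S'$ and at most $h$ on $S\setminus S'$. Their theorem gives the following: if every $\delta$-shattered set has size at most $(a/\delta)^{p_0}$, for all $\delta>0$, then the $L^2(Q)$ entropy at scale $\delta$ is at most $(C_{p_0}a/\delta)^{p_0}$, for all $Q$ and $\delta$.

A symmetric convex class that $\delta$-shatters $S$ fills $[-\delta/2,\delta/2]^S$. To see this, take half differences of the functions for complementary subsets, and then convex combinations. So (c) implies (b). This completes the proof of the Main Theorem. ∎

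PROOF OF THEOREM 4. Take $\mathcal F$ finite. We use two maximal inequalities of van der Vaart and Wellner (1996, Theorem 2.14.1; 2011, Theorem 2.1). In general,
$$\mathbf E\sup|X_n|\le C\mathcal J(1)(PF^2)^{1/2}.\tag{20}$$
If $F\equiv1$ and $Pf^2\le\sigma^2<1$ throughout the class, then
$$\mathbf E\sup|X_n|\le C\big(\mathcal J(\sigma)+\mathcal J(\sigma)^2\sigma^{-2}n^{-1/2}\big).\tag{21}$$
Both bounds pass to $X$ by the finite dimensional central limit theorem.

First let $F\equiv1$. Choose a maximal subclass whose $L^2(P)$ distances exceed $2\sigma$. Approximating $P$ by empirical measures shows that it has $N\le e^{H_0(\sigma)}$ members. Its hull has entropy at most $N\log(3/\delta)$, so part (i) couples it with error at most $CNn^{-\gamma}$. Apply (21) to the half differences between members of $\mathcal F$ and their nearest neighbours in the subclass. These have entropy at most $2H_0$. Together with part (i) for $\mathcal F$ itself, this gives
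$$W_n(P)\le C\Delta_*(n)\quad\text{when }F\equiv1.\tag{22}$$

For general $F$, (20) accounts for the functions $f1\{F>M\}$ and gives the last term of (1). Divide the rest of the space, apart from $\{F=0\}$, into the layers $\{2^{-k-1}M<F\le2^{-k}M\}$, $k\ge0$. Let $p_k$, $n_k$ and $P^k$ be their probabilities, sample counts and conditional distributions, omitting null layers. The truncated empirical and gaussian processes can be represented as
$$\sum_k(n_k/n)^{1/2}X_{n_k}^k(f)+\sum_kP^k(f)\frac{n_k-np_k}{n^{1/2}},\qquad\sum_kp_k^{1/2}X^k(f)+\sum_kP^k(f)\beta_k.$$
Here $X_j^k$ and $X^k$ are the processes for $P^k$. The $\beta_k$ are increments of a brownian bridge over disjoint intervals of lengths $p_k$. The $X^k$ are independent of each other and of the bridge.

Komlós, Major and Tusnády (1975) couple the uniform empirical process to a brownian bridge with expected uniform error at most $Cn^{-1/2}\log(en)$. Use this coupling for the counts. The second sums then differ by at most $CMn^{-1/2}\log(en)$ in expected supremum.

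Given the counts and the bridge, use (22) independently on each layer. Put $\psi(x)=x^{1/2}\Delta_*(x)$ and $\psi(0)=0$. The first sums differ in expected supremum by at most
$$Cn^{-1/2}\sum_k2^{-k}M\Big[\mathbf E\psi(n_k)+\mathcal J(1)\,\mathbf E\big|n_k^{1/2}-(np_k)^{1/2}\big|\Big].$$
The last expectation is at most one. The function $\psi$ increases and $\Delta_*$ decreases, so $\psi(y)\le(1+y/x)\psi(x)$. Hence $\mathbf E\psi(n_k)\le2\psi(np_k)$. Finally, $p_k\le\pi(t)$ for $2^{-k-2}M\le t\le2^{-k-1}M$, so
$$\sum_k2^{-k}M\psi(np_k)\le4\int_0^M\psi(n\pi(t))\,dt.$$
This proves (1).

The integral in (1) is at most $M\Delta_*(n)$, and $\Delta_*(n)\to0$ for a sparse class. Let $n$ and then $M$ tend to infinity to get $W_n(P)\to0$.

Under the final assumptions of the theorem, take $\gamma\in(r,1/2)$. By (19) the integral is $O(n^{-r})$, because $\int_0^\infty\pi(t)^{1/2-r}\,dt<\infty$. With $M=n^{1/s}$, the other terms are $O(n^{1/s-1/2}\log n)=o(n^{-r})$. ∎

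## References

J. Beck (1985), 'Lower bounds on the approximation of the multivariate empirical process', *Z. Wahrsch. Verw. Gebiete* **70**, 289–306.

P. Berthet and D. M. Mason (2006), 'Revisiting two strong approximation results of Dudley and Philipp', *IMS Lecture Notes Monogr. Ser.* **51**, 155–172.

S. G. Bobkov (2011), 'On Milman's ellipsoids and M-position of convex bodies', *Contemp. Math.* **545**, 23–33.

H. J. Brascamp and E. H. Lieb (1976), 'On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems', *J. Funct. Anal.* **22**, 366–389.

E. M. Bronshtein (1976), 'ε-entropy of convex sets and functions', *Siberian Math. J.* **17**, 393–398.

M. D. Cattaneo, R. P. Masini and W. G. Underwood (2026), 'Higher-order Yurinskii coupling', arXiv:2611.41795.

M. D. Cattaneo and R. R. Yu (2024), 'Strong approximations for empirical processes indexed by Lipschitz functions', arXiv:2406.04191.

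R. M. Dudley and W. Philipp (1983), 'Invariance principles for sums of Banach space valued random elements and empirical processes', *Z. Wahrsch. Verw. Gebiete* **62**, 509–552.

R. Eldan, D. Mikulincer and A. Zhai (2020), 'The CLT in high dimensions: quantitative bounds via martingale embedding', *Ann. Probability* **48**, 2494–2524.

E. Giné and J. Zinn (1991), 'Gaussian characterization of uniform Donsker classes of functions', *Ann. Probability* **19**, 758–782.

Y.-C. Huang and R. M. Dudley (2001), 'Speed of convergence of classical empirical processes in p-variation norm', *Ann. Probability* **29**, 1625–1636.

B. Klartag (2006), 'On convex perturbations with a bounded isotropic constant', *Geom. Funct. Anal.* **16**, 1274–1290.

V. I. Koltchinskii (1994), 'Komlós–Major–Tusnády approximation for the general empirical process and Haar expansions of classes of functions', *J. Theoret. Probab.* **7**, 73–118.

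J. Komlós, P. Major and G. Tusnády (1975), 'An approximation of partial sums of independent RV's, and the sample DF. I', *Z. Wahrsch. Verw. Gebiete* **32**, 111–131.

J. Kuelbs and W. V. Li (1993), 'Metric entropy and the small ball problem for Gaussian measures', *J. Funct. Anal.* **116**, 133–157.

M. Ledoux (2001), *The concentration of measure phenomenon* (Amer. Math. Soc.).

F. Lust-Piquard (1986), 'Inégalités de Khintchine dans $C_p$ $(1<p<\infty)$', *C. R. Acad. Sci. Paris* **303**, 289–292.

P. Massart (1986), 'Rates of convergence in the central limit theorem for empirical processes', *Ann. Inst. H. Poincaré Probab. Statist.* **22**, 381–423.

S. Mendelson (2011), 'Discrepancy, chaining and subgaussian processes', *Ann. Probability* **39**, 985–1026.

L. Pesenti and A. Vladu (2022), 'Discrepancy minimization via regularization', arXiv:2211.05509.

D. Pollard (1982), 'A central limit theorem for empirical processes', *J. Austral. Math. Soc. (Series A)* **33**, 235–248.

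*The positivity barrier in empirical-to-Gaussian approximation* (2026), preprint, arXiv:2612.19842.

E. Rio (1994), 'Local invariance principles and their application to density estimation', *Probab. Theory Related Fields* **98**, 21–45.

M. Rudelson and R. Vershynin (2006), 'Combinatorics of random processes and sections of convex bodies', *Ann. of Math.* **164**, 603–648.

A. W. van der Vaart and J. A. Wellner (1996), *Weak convergence and empirical processes* (Springer).

A. W. van der Vaart and J. A. Wellner (2011), 'A local maximal inequality under uniform entropy', *Electron. J. Statist.* **5**, 192–203.
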